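# How Far From Optimal Are the Relevant Points?

Claude

*Autonomous unpublished manuscript*

## Abstract

The *relevant points* of a nearest-neighbor training set $P\subset\mathbb R^d$ are those whose removal changes the classifier. Rohrer and Weber proved that in general position they form the smallest subset of $P$ that defines the same classifier. We ask how much smaller a training set for this classifier can be if its points may lie anywhere. For almost every $P$, the relevant points are optimal up to a factor $1+1/d$, and this constant is sharp in every dimension. General position alone gives no such guarantee: for $d\ge3$, a set of $r$ relevant points can sometimes be replaced by $O(\sqrt r)$ points, though never by fewer than $\sqrt r$. Finally, for $d\ge2$, finding the optimum is $\exists\mathbb R$-complete even for two labels and points in general position, and the optimal points may have to be irrational.

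## 1 Introduction

A nearest-neighbor classifier stores a set of labelled points and answers a query with the label of the closest one. To save memory and query time, one would like to store as few points as possible without changing any answer. The standard method keeps only the relevant points, which can be found by output-sensitive algorithms [4, 6, 7].

Rohrer and Weber [12] gave this method a strong justification. If the training set is in general position, then every subset with the same classification contains all relevant points. Degenerate inputs are the only obstacle, and for these, finding the best subset is NP-complete when $d\ge2$.

However, the stored points need not be data points. Eppstein [6] pointed out that the relevant points may fail to be the smallest point set with the given decision boundary. We ask a quantitative question that appears to be new: *on non-degenerate data, where the relevant points are the best subset, by what factor can they be beaten?* The answer depends sharply on what "non-degenerate" means.

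### 1.1 Definitions

A *training set* is a finite set $P\subset\mathbb R^d$ with a label $c(p)$ for each $p\in P$. Its *classification* assigns to each $x\in\mathbb R^d$ the set of labels of the nearest neighbors of $x$. When there are two labels, we call them red and blue.

**Definition 1.** Two training sets are *equivalent* if they have the same classification. We write $\operatorname{opt}(P)$ for the minimum size of a training set equivalent to $P$. The problem $d$-FreeNN asks, for $P\subset\mathbb Q^d$ and an integer $k$, whether $\operatorname{opt}(P)\le k$.

**Definition 2.** A point $p\in P$ is *relevant* if $P\setminus\{p\}$ is not equivalent to $P$. The relevant points form the set $\operatorname{rel}(P)$.

A *wall* is a $(d-1)$-dimensional face of the Voronoi diagram. A point is relevant exactly if it shares a wall with a point of another label [6]. The *wall graph* has vertex set $\operatorname{rel}(P)$ and an edge for each such pair.

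**Definition 3.** Following [12], $P$ is in *general position* if no line contains three of its points and no circle contains four. It is *generic* if its coordinates are algebraically independent over $\mathbb Q$.

Points drawn from a distribution with a joint density are generic with probability one.

### 1.2 Results

For generic data, we determine the worst-case factor exactly.

**Theorem 1.** *Let $d\ge1$.*

*(a) If $P\subset\mathbb R^d$ is generic, $|P|>d$, and the wall graph has $\kappa$ components, then*
$$\operatorname{opt}(P)\ \ge\ |\operatorname{rel}(P)|-\kappa\ \ge\ \frac d{d+1}\,|\operatorname{rel}(P)|.$$

*(b) For every $t\ge2$, there is a nonempty open set of two-label training sets in $\mathbb R^d$ with $|\operatorname{rel}(P)|=(d+1)t$ and $\operatorname{opt}(P)\le dt+1$.*

In general position, the factor is bounded in the plane and unbounded in all higher dimensions.

**Theorem 2.** *Let $d\ge2$.*

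*(a) If $P\subset\mathbb R^d$ is in general position, then $\operatorname{opt}(P)\ge\sqrt{|\operatorname{rel}(P)|}$. For $d=2$, also $\operatorname{opt}(P)\ge|\operatorname{rel}(P)|/6$.*

*(b) For $d\ge3$ and every $t\ge1$, some two-label training set in general position has $|\operatorname{rel}(P)|\ge t^2$ and $\operatorname{opt}(P)\le7t$. For $d=3$, it can be chosen with no four points coplanar and no five cospherical.*

General position also does not help in computing the optimum. Recall that $\exists\mathbb R\supseteq\mathsf{NP}$ is the class of problems that reduce in polynomial time to the solvability of polynomial systems over the reals.

**Theorem 3.** *For every $d\ge2$, the problem $d$-FreeNN is $\exists\mathbb R$-complete, even for two-label training sets in general position. Moreover, for every real algebraic number $\vartheta$ there is such a rational training set $P$ for which the coordinates of every minimum equivalent training set generate a field containing $\vartheta$.*

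### 1.3 Discussion

Rohrer and Weber conclude that on noisy data one cannot go below the relevant points without making errors. Once points may be moved, Theorem 1 shows that this remains true up to a fraction $1/(d+1)$ of the points, and no further. If the wall graph is connected, at most one point can be saved.

Theorem 1(a) also applies to most rational inputs. For fixed $|P|$ and $d$, the inputs violating its conclusion form a semialgebraic set without generic points, so they lie in an algebraic hypersurface. By Theorem 2(b), the usual orientation and in-sphere tests do not detect these inputs.

We leave open the best constant for general position in the plane, which lies between $3/2$ and $6$. Note also that in higher dimensions, our examples for Theorems 2 and 3 lie in subspaces of dimension three and two, as Definition 3 permits.

### 1.4 Related Work

The closest work besides [12] is by Heath and Kasif [10]. They proved that it is NP-hard to find the fewest points whose Voronoi diagram contains a given planar tessellation. Aloupis et al. [2] give upper bounds for that problem, and Ash and Bolker [3] study when one point per region suffices. In all three papers the input is a tessellation, so there are no relevant points to compare with.

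Eppstein [6] expected that finding the smallest set with a given decision boundary is difficult in high dimensions. Theorem 3 determines its complexity already in the plane, and shows that the problem is not in NP unless $\mathsf{NP}=\exists\mathbb R$. Work on consistent subsets [9, 15] has a different goal, as it preserves the labels only at the training points.

We borrow several ideas. Realizing a polytope as a Voronoi cell by reflecting a point in its facets is standard, see [8]. Counting parameters by transcendence degree is familiar from rigidity theory. Scaling a polynomial system into a tiny range is a tool from [1, 11], and planar systems are used for $\exists\mathbb R$-hardness in [5].

### 1.5 Proof Techniques

The two points defining a wall are mirror images of each other. Hence the decision boundary and one point from each component of the wall graph determine all relevant points. For generic data, this bounds the number of parameters that an equivalent set must have.

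Our constructions start from a small training set in which several red cells share a blue neighbor. We move the red points inside their cells, so that each shared neighbor splits into separate copies. The difficulty is to keep each copy from cutting into the other red cells. In the hardness proof, an optimal solution has to merge the copies again, and merged copies transmit real numbers across the plane.

### 1.6 Paper Overview

Sections 2, 3 and 4 prove Theorems 1, 2 and 3, respectively. Appendix A chooses the coordinates for the reduction.

## 2 Generic Position

We begin with two observations that are used throughout.

**Observation 4.** *Suppose that the classification of $Q$ gives at least two labels to every point of a $(d-1)$-dimensional convex set $W$. Then two differently labelled points of $Q$ share a wall meeting $W$, and their bisector is the hyperplane spanned by $W$.*

To see this, pick $x\in W$ on no bisector of $Q$ other than this hyperplane. Any two nearest neighbors of $x$ are then mirror images in it, so there are exactly two.

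A *cluster* consists of a red point $p$ and some blue points. Its *polyhedron* $K$ is the Voronoi cell of $p$ within the cluster. To *move* the cluster means to replace $p$ by another interior point of $K$, and the blue points by the mirror images of the new point in the old bisectors. This leaves $K$ unchanged.

**Observation 5.** *Let $Q$ be a union of clusters with red points $p_i$ and polyhedra $K_i$. Suppose that $|x-p_i|\le|x-q|$ for all $i$, $x\in K_i$ and $q\in Q$. Then the label red is given exactly on $\bigcup K_i$, and the label blue exactly on the closure of its complement.*

If $K_i$ is bounded, it suffices to check its corners, since $|x-q|^2-|x-p_i|^2$ is affine in $x$.

**Proof of Theorem 1(a).** Let $Q$ be equivalent to $P$. Let $F$ be the field generated by the coordinates of $Q$ and of one point from each component of the wall graph. By Observation 4, the bisector of every edge of the wall graph is a bisector of two points of $Q$. The reflection in it therefore has coefficients in $F$.

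Following paths in the wall graph, we find that $F$ contains all coordinates of $\operatorname{rel}(P)$. Comparing transcendence degrees gives
$$d\,|\operatorname{rel}(P)|\le d\,|Q|+d\kappa .$$

It remains to show that every component has at least $d+1$ points. Take one of its walls. Since $P$ affinely spans $\mathbb R^d$, no Voronoi cell contains a line, so the wall has a vertex. By genericity, this vertex has exactly $d+1$ nearest neighbors, and they are affinely independent. Any two of them thus share a wall. They carry at least two labels, so they induce a connected subgraph of the wall graph. ∎

For part (b), consider a cluster of $d+1$ affinely independent points $p,s_1,\dots,s_d$ with circumcenter $z$. Its polyhedron is the cone
$$K=\{x:\langle x-z,s_j-p\rangle\le0\text{ for all }j\}.$$
The cluster *screens* a point $q$ if $q$ lies strictly outside its circumsphere and $q-p=\sum_j\mu_j(s_j-p)$ with all $\mu_j>0$. This is an open condition. For $x\in K$ it implies
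$$|x-q|^2-|x-p|^2=|z-q|^2-|z-p|^2-2\langle x-z,q-p\rangle>0 .$$

**Proof of Theorem 1(b).** For $d=1$, take points close to $i\pm\frac14$ for $i=1,\dots,t$, labelled by the parity of their integer parts. All $2t$ points are relevant. Starting at $\frac12$ and reflecting successively in the $t$ boundary points gives an equivalent set of size $t+1$.

Now let $d\ge2$. Write $e(\varphi)=(\cos\varphi,\sin\varphi)$, $\theta_0=\pi/(2t)$ and $\varphi_i=2i\theta_0$. Fix $\rho$ and $\varepsilon>0$ with
$$1<\rho<1/\cos\theta_0,\qquad 2(d-2)\varepsilon^2<\rho^2-1 .$$
For $0<\theta\le\theta_0$ with $\rho\cos\theta<1$, we define $t$ clusters. Cluster $i$ has the red point $p_i=(\rho e(\varphi_i),-\varepsilon,\dots,-\varepsilon)$. Its blue points are $b_i^\pm=(e(\varphi_i\pm\theta),0,\dots,0)$ and the $d-2$ points obtained from $p_i$ by changing one coordinate $-\varepsilon$ to $-2\varepsilon$. For $\theta=\theta_0$ we have $b_i^+=b_{i+1}^-$.

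We claim that cluster $i$ screens every point $q$ of the construction that does not belong to it.

Its circumcenter is $(g\,e(\varphi_i),-\frac32\varepsilon,\dots,-\frac32\varepsilon)$, where
$$2g(\rho-\cos\theta)=\rho^2-1-2(d-2)\varepsilon^2 .$$
In particular $g>0$. The point $q$ arises from a point of cluster $i$ by a rotation of the first two coordinates that increases the angular distance from $\varphi_i$. So $q$ lies strictly outside the circumsphere.

Next, project to the first two coordinates. The projected points are in strictly convex position: at each of them, the tangent to the circle about the origin has all the others strictly on its inner side, because $\rho\cos\theta<1$. Also, the line through $b_i^-$ and $b_i^+$ strictly separates $p_i$ from $q$, because $\rho\cos2\theta_0<\cos\theta_0\le\cos\theta$.

Hence the coefficients $\mu_\pm$ of $b_i^\pm-p_i$ in $q-p_i$ are positive, and $\mu_++\mu_->1$. For $j\ge3$, the coefficient belonging to coordinate $j$ is $\mu_++\mu_--1-q_j/\varepsilon$. It is positive since $q_j\le0$. This proves the claim.

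Choose $\theta<\theta_0$ close to $\theta_0$, and let $P$ be any sufficiently small perturbation of the resulting set. Its red cells are the $t$ cones, so all $(d+1)t$ points are relevant.

For $i=1,\dots,t-1$ in turn, move cluster $i+1$ so that $b_{i+1}^-$ coincides with the current $b_i^+$. The result depends continuously on $P$, and nothing moves in the configuration with $\theta=\theta_0$. So the result is close to that configuration. Each red point is therefore still inside its cone, and each cluster screens all remaining points. By Observation 5, we obtain an equivalent set of $dt+1$ points. ∎

## 3 General Position

We turn to Theorem 2. Its lower bound uses a lemma of Rohrer and Weber [12, Lemma 4]: in general position, different pairs of points have different bisectors.

**Proof of Theorem 2(a).** The wall graph has at least $|\operatorname{rel}(P)|/2$ edges, and their bisectors are distinct. By Observation 4, an equivalent set $Q$ has at least this many walls. But $Q$ has at most $|Q|^2/2$ walls, and at most $3|Q|$ in the plane. ∎

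For the construction, we let $t$ red cells share $t$ blue neighbors. We then split all these neighbors at once by translating the red points.

**Proof of Theorem 2(b).** It suffices to treat $d=3$, since embedding in $\mathbb R^d$ preserves equivalence, relevance and general position. For $i,j\in\{1,\dots,t\}$, let $p_i=(i,0,0)$ and $b_j=(0,j,1)$. Let $H_{ij}$ be their bisector and $R_{ij}$ the reflection in it. Define the bounded polytopes
$$K_i=\{x:\ |x_1-i|\le\tfrac16,\ \ |x_2|\le t+1,\ \ x_3\ge-t^2,\ \ |x-p_i|\le|x-b_j|\text{ for all }j\}.$$
Each $H_{ij}$ supports a facet of $K_i$, since it gives the only tight constraint at the point $(i,j,(1+i^2-j^2)/2)$.

Cluster $i$ consists of the red point $p_i$, all points $b_j$, and five *private* blue points. These are the mirror images of $p_i$ in the other five bounding planes. The union $Q$ of the clusters has $7t$ points.

Move each cluster so that its red point becomes $p_i'=(i,0,\frac14)$, and let $P$ be the new union. It contains the $t^2$ points $b_{ij}=R_{ij}(p_i')$.

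We verify the condition of Observation 5 for both sets. Let $x\in K_i$ and $k\ne i$. In either set, consider the red point or a private point of cluster $k$. Its first coordinate differs from $x_1$ by at least $\frac12$. Changing that coordinate to $i$ gives a point of cluster $i$ that is strictly closer to $x$.

This leaves the points $b_{kj}$. We have
$$R_{kj}(x)=x-\lambda(b_j-p_k),\qquad \lambda=\frac{|x-p_k|^2-|x-b_j|^2}{|b_j-p_k|^2}.$$
Put $\mu=1/(2|b_j-p_k|^2)\in(0,1)$. Expanding $|x-b_{kj}|^2=|R_{kj}(x)-p_k'|^2$ gives
$$|x-b_{kj}|^2-|x-p_i'|^2=(1-\mu)|x-b_j|^2+\mu|x-p_k|^2-|x-p_i|^2>0 .$$
Thus $P$ and $Q$ are equivalent, and all $b_{ij}$ are relevant.

It remains to reach general position. Regard the points $p_i,p_i',b_j$ and the private points of $P$ as independent parameters. They determine the polytopes $K_i$ and both training sets. The inequalities just checked are strict on compact sets, so our conclusions survive small changes of the parameters.

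Coplanarity and cosphericity are algebraic conditions on the parameters. So it suffices to find, for each $S\subseteq P$ with $|S|\le5$, one choice of parameters for which $S$ is affinely independent (if $|S|\le4$) or on no sphere or plane (if $|S|=5$). This choice need not be close to the original one.

We use induction on $|S|$. We are done if some point of $S$ can be moved through an open set while the others stay fixed. This is possible for:

- a private point;
- a point $p_i'$, if $S$ contains no $b_{ij}$;
- a point $b_{ij}$ that is the only one in $S$ with first index $i$, by varying $p_i$;
- a point $b_{ij}$ that is the only one in $S$ with second index $j$, by varying $b_j$.

Up to symmetry, the only remaining case is $S=\{b_{ij},b_{il},b_{kj},b_{kl}\}$, possibly together with $p_i'$. Set $p_i'=p_i$. Then $b_{ij}=b_j$ and $b_{il}=b_l$, and $p_i'$ can be placed freely.

Choose $p_k,p_k',b_j,b_l$ affinely independent, such that $H_{kj}$ and $H_{kl}$ cross the line $A=p_kp_k'$ at different points. The lines $b_jb_{kj}$ and $b_lb_{kl}$ are the mirror images of $A$ in these two planes. They lie in different planes through $A$ and cross $A$ at different points. Hence they are skew, and the four points are affinely independent. ∎

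## 4 ∃ℝ-Completeness

To prove Theorem 3, we reduce from the following $\exists\mathbb R$-complete problem (see [11]): decide whether a system $\Phi$ of equations $x=1$, $x+y=z$ and $xy=z$ has a real solution. We also use a standard bound (see [13]): for some $L$ polynomial in the size of $\Phi$, a solvable system has a solution with all absolute values at most $2^{2^L-1}$.

We first rewrite $\Phi$ in terms of distances. A *distance equation* has the form
$$|\xi_i-u|=|\xi_j-u'|,$$
with unknowns $\xi_i,\xi_j\in\mathbb R^2$ and *foci* $u,u'\in\mathbb Q^2$. We allow $i=j$. The *graph* of a system has a vertex for each unknown and an edge for each equation. Put $u_0=(-\frac12,0)$.

**Lemma 6.** *From $\Phi$ one can compute in polynomial time a planar multigraph $G$. Given also a rational $\tau\in(0,1]$, one can compute in polynomial time a system of distance equations with graph $G$ and all foci within $\tau$ of $u_0$, such that:*

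*(i) if $\Phi$ is solvable, the system has a solution with all $|\xi_i|\le\tau$;*

*(ii) every solution of the system yields a solution of $\Phi$ in the field generated by its coordinates.*

**Proof.** Let $\sigma=\tau/10$ and $\delta=\sigma^6$, and define
$$q(T)=\alpha T^2+\frac{T}{2\sigma^2},\qquad \alpha=\frac{1+\sigma^2}{8\sigma^4}.$$
We first build a system $\Psi$ of scalar constraints of three types:

1. $A=s^2+s$, where $s\in\{0,\delta\}$;
2. $A+B=C+D$;
3. $A+B=q(A-B)$.

These express zero, addition, and the relation $S=q(T)$. They therefore also express the product
$$A*B:=2\alpha AB=q(A+B)-q(A)-q(B).$$
Introduce $E_0=\delta^2+\delta$, $E_{i+1}=E_i*E_i$ and $E=E_L$. Since $2\alpha E_0\le\frac12$, we have $0<E\le E_0\,2^{1-2^L}$. Give each variable $x$ of $\Phi$ a variable $A_x$, and translate the three kinds of equations into
$$A_x=E,\qquad A_x+A_y=A_z,\qquad A_x*A_y=E*A_z .$$

A solution of $\Psi$ gives the solution $x=A_x/E$ of $\Phi$. Conversely, if $\Phi$ is solvable, then $\Psi$ has a solution in which all $E_i$, all $A_x$ and their $*$-products have absolute value at most $2\delta$. The arguments of $q$ are then at most $4\delta$, and its values at most $3\sigma^4$, in absolute value. So every variable has absolute value at most $6\sigma^4\le\sigma^3$.

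Now let $u_\pm=(-\frac12,\pm\sigma)$. An unknown $\xi=(x,y)$ carries two values,
$$X=|\xi-u_-|^2-|u_-|^2=x^2+y^2+x+2\sigma y,$$
$$Y=|\xi-u_+|^2-|u_+|^2=x^2+y^2+x-2\sigma y .$$
Since $|u_+|=|u_-|$, a distance equation can equate either value of one unknown with either value of another. We call such an equation a *wire*. Any pair with $|X|,|Y|\le\sigma^3$ is carried by an unknown of norm at most $\sigma$, namely
$$y=\frac{X-Y}{4\sigma},\qquad x=-\frac12+\sqrt{\frac14+\frac{X+Y}2-y^2}.$$

An equation with $i=j$ confines the unknown to the bisector of its foci. With foci $u_\pm$, this is the line $y=0$. Let $u_1$ be the mirror image of $u_0$ in the line $y=\sigma x$. The foci $u_0+(s,0)$ and $u_1+(s,0)$ then give the line $y=\sigma(x-s)$.

Represent each variable of $\Psi$ by the value $X$ of its own unknown. Represent each constraint as follows, with wires to its variables.

1. Confine a new unknown to both $y=0$ and $y=\sigma(x-s)$. Then $X=s^2+s$.
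2. Take two new unknowns with $|\xi-u_0|=|\xi'-u_0|$. This says $X+Y=X'+Y'$.
3. Confine a new unknown to $y=\sigma x$. Then $X-Y=4\sigma^2x$ and $X+Y=q(X-Y)$. Every such pair with $|X|,|Y|\le\sigma^3$ is attained with $|\xi|\le\sigma$.

Finally, draw the unknowns of the variables on one line and those of the constraints on a parallel line. We can arrange that only wires cross, two at a time and polynomially often. Replace each crossing by a new unknown whose value $X$ continues one wire and whose value $Y$ continues the other. The resulting graph is planar and does not depend on $\tau$. ∎

Replace each distance equation by two inequalities, and view $|\xi_i-u|\le|\xi_j-u'|$ as an arc from $i$ to $j$. We draw this planar directed multigraph in the *honeycomb*, the regular hexagonal grid with edge length $2$ and with one class of edges horizontal.

**Lemma 7.** *In polynomial time one can find vertex-disjoint rooted trees $T_i$ in the honeycomb, one per unknown, and distinct horizontal edges outside the trees, one per arc. The edge of an arc $(i,j)$ has its left end in $T_i$ and its right end at a non-root leaf of $T_j$. Every tree has an edge, and the drawing lies within polynomial distance of the origin.*

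**Proof.** Every planar graph has a visibility representation on a square grid of polynomial size, computable in polynomial time [14]. Its vertices are disjoint horizontal bars, and each edge is a vertical segment that joins two bars and meets no other. Take such a representation of the underlying simple graph, with a temporary pendant edge for each loop.

Refine the grid, widen the segments into disjoint corridors, and lengthen the bars accordingly. Give each arc $(i,j)$ two adjacent columns in its corridor. Extend bar $i$ along the left column and bar $j$ along the right column to a common row. The edge between the two tips represents the arc. Root each tree on its bar.

Contracting one class of slanted edges turns the honeycomb into the square grid and preserves the left-to-right direction of horizontal edges. Undo this contraction. At each right tip, delete the superfluous vertex if necessary, so that the arc ends at a leaf. ∎

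We call the vertices of the trees *hubs*. We put a *link gadget* on every tree edge and a *spike gadget* on the edge of every arc. Each gadget is a cluster. To describe its *ideal* form, use coordinates in which its edge runs from $(0,0)$ to $(2,0)$, from left to right in the case of a spike. The red point is the midpoint $m=(1,0)$. For a small constant $w>0$, the polygon is:

- for a link, the rectangle $[\frac12,\frac32]\times[-w,w]$;
- for a spike, the triangle with base corners $(\frac12,\pm w)$ and *apex* $(\frac32,0)$.

A side on the line $x=\frac12$ or $x=\frac32$ *faces* the nearer end $h$ of the edge. We write $R_h$ for the reflection in this side. The corresponding blue point is the gadget's *copy* of $h$, and ideally it lies at $h$. The other two sides are *lateral*.

Each gadget has three *zones*: the interior of its polygon and the mirror images of this interior in the lateral sides. Each hub $h$ has one zone: the union of the mirror images of polygon interiors in all sides facing $h$. The total number of zones is
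$$k=\#\text{hubs}+3\cdot\#\text{gadgets}.$$

**Lemma 8.** *For sufficiently small $w$, the following statements hold for the ideal gadgets and for all perturbations smaller than some positive constant.*

*(i) Let $z$ be a corner of a gadget with red point $p$, and let $h$ be the end of its edge nearer to $z$. Every point of another gadget, except for copies of $h$, is farther from $z$ than $p$ is.*

*(ii) The polygons are pairwise disjoint, and so are the zones.*

**Proof.** The honeycomb is periodic, so only finitely many local arrangements need to be considered.

For (i), let $w\to0$. All cluster points tend to vertices or edge midpoints. The disk about $z$ through $p$ tends to the disk with diameter $hm$, which contains no other vertex or midpoint.

For (ii), a polygon and its lateral images tend to the middle half of its edge. Its image in a side facing $h$ tends to the unit segment centered at $h$ and parallel to the edge. Such limit segments from different gadgets are disjoint unless both are centered at the same hub, in which case they belong to the same zone.

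Now fix $w$ and consider one gadget. The polygon is separated from each mirror image by a side. Images in adjacent sides lie in sectors with disjoint interiors at the common corner, since all angles are below $120^\circ$. Images in opposite sides have positive distance. ∎

The ideal gadgets are degenerate, so we pull the copies of each hub apart. Let $N\ge2$ bound the number of gadgets and their distance from the origin. From now on, $O(\cdot)$ hides factors polynomial in $N$. Put $\eta=N^{-C}$ for a sufficiently large integer constant $C$, and use $\tau=\eta^2$ in Lemma 6. This is not circular, because the drawing does not depend on $\tau$.

To *stretch* an ideal gadget with midpoint $m$, move it so that its copy of $h$ lies at $h+\eta m$, in global coordinates. For a link this holds at both ends at once, since the two facing sides are parallel. Our instance consists of clusters with the following property.

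**(A)** Every point lies within $O(\eta^2)$ of its position in the stretched gadget.

The polygons of these clusters lie within $O(\eta^2)$ of the ideal ones, and from now on $R_h$ refers to their sides.

We attach an isometry $g_h$ to each hub. At a root, let $g_h(\xi)=h+\xi$. Along a link from a parent $h$ to its child $h'$, let $g_{h'}=R_{h'}R_hg_h$. For an ideal link, $R_{h'}R_h$ is the translation by $h'-h$. Hence
$$g_h(\xi)=h+\xi+O(\eta^2)\qquad\text{for }|\xi|\le1 .$$
The spikes must satisfy one exact condition.

**(B)** The spike from $h$ to $h'$ for the inequality $|\xi_i-u|\le|\xi_j-u'|$ has apex $v=g_{h'}(u')$, and $R_h(v)=g_h(u)$.

**Lemma 9.** *One can compute in polynomial time disjoint rational clusters that satisfy (A) and (B) and whose union $P$ is in general position.*

The proof is a greedy choice of points, given in Appendix A.

**Lemma 10.** *The red cells of $P$ are the polygons of the gadgets.*

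**Proof.** Let $z$ be a corner of a gadget with red point $p$ and midpoint $m$, and let $h$ be the nearer end of its edge. By Lemma 8(i), we only need to compare $p$ with a copy $b=h+\eta m'+O(\eta^2)$ from another edge at $h$, with midpoint $m'$.

We have $|z-p|=|z-h-\eta m|+O(\eta^2)$. If $z$ lies on a side facing $h$, this follows by reflecting in that side. If $z$ is an apex, reflecting in the base shows that both sides equal $|u_0-\eta m|+O(\eta^2)$.

The two edges meet at $120^\circ$, and $z$ lies within $w+O(\eta^2)$ of $(h+m)/2$. Therefore
$$|z-b|^2-|z-p|^2=2\eta\langle z-h,m-m'\rangle+O(\eta^2)\ge2\eta\left(\tfrac34-\sqrt3\,w\right)-O(\eta^2)>0 .\qquad∎$$

We can now assemble the reduction.

**Proof of Theorem 3.** For membership, we may assume that the size bound is less than $|P|$. Existentially quantify the distinct points of $Q$ and their labels. The two sets are equivalent exactly if, for all differently labelled $p\in P$ and $q\in Q$, the open cell of $p$ in $P$ misses the open cell of $q$ in $Q$. Each such condition says that a system of strict linear inequalities is infeasible. By Motzkin's transposition theorem, this is certified by nonnegative multipliers, which we also quantify. The formula has polynomial size.

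For hardness, embed the set $P$ of Lemma 9 in $\mathbb R^2\times\{0\}\subseteq\mathbb R^d$. Its red region is the disjoint union of the prisms $K\times\mathbb R^{d-2}$ over the polygons $K$. We show that $\operatorname{opt}(P)\le k$ if and only if $\Phi$ is solvable.

Suppose that $\Phi$ is solvable, and take a solution of the distance system with all $|\xi_i|\le\eta^2$. Move the gadgets so that all copies of each hub $h\in T_i$ lie at $g_h(\xi_i)$. By the definition of $g_h$, the two requirements on a link agree. This gives $k$ points, each within $O(\eta^2)$ of its ideal position.

By Lemma 8(i), the only comparison left for Observation 5 is at the apex $v$ of a spike, between its red point $p$ and the point at its right hub $h'$. By (B),
$$|v-p|=|g_h(u)-g_h(\xi_i)|=|u-\xi_i|,\qquad |v-g_{h'}(\xi_j)|=|u'-\xi_j| .\tag{1}$$
The required inequality is exactly the one belonging to the arc. So the $k$ points are equivalent to $P$.

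Conversely, let $Q$ be equivalent to $P$. Each red cell of $Q$ is connected and thus lies in one prism. By Observation 4, for each facet of a prism, $Q$ contains a red point inside the prism together with its mirror image in that facet. Hence some point of $Q$ projects into each zone. Lemma 8(ii) gives $|Q|\ge k$.

If $|Q|=k$, then each zone accounts for exactly one point. Let $b_h$ be the projection of the point belonging to hub $h$. If a gadget has a side facing $h$, then its unique red point projects to $R_h(b_h)$. For a link, this gives $b_{h'}=R_{h'}R_h(b_h)$. So $\xi_i:=g_h^{-1}(b_h)$ is the same for all hubs $h$ of $T_i$.

Consider a spike from $h$ to $h'$, and let $p$ be the projection of its red point. Extend its apex $v$ to a point of $\mathbb R^d$ by averaging the last $d-2$ coordinates of the red point and of the point belonging to $h'$. The extended point lies in the spike's prism, so the red point is one of its nearest neighbors. The last coordinates contribute equally to both distances, so $|v-p|\le|v-b_{h'}|$.

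By (1), the inequality of the arc holds. Thus the $\xi_i$ solve the distance system, and $\Phi$ has a solution in the field generated by the coordinates of $Q$.

For the last assertion, choose a solvable $\Phi$ that forces one variable to equal $\vartheta$. The minimal polynomial of $\vartheta$ and a rational isolating interval give such a system, with inequalities expressed by squares. Then $\operatorname{opt}(P)=k$, and the preceding paragraph applies to every minimum equivalent set. ∎

## A Choice of Coordinates

**Proof of Lemma 9.** We choose the points successively, each within $O(\eta^2)$ of its stretched position. Call a line through two earlier points, or a circle through three, *forbidden*. Each new point must avoid the earlier points and the forbidden curves.

A line or circle contains at most $2M$ points of an $M\times M$ grid. So in any disk of radius $\eta^2$, we can avoid polynomially many such curves and points by searching a rational grid of polynomial size.

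First choose all points of the links, except for the copies of right ends of spikes. These ends are non-root leaves, so $g_h$ is now determined at every other hub. Its coefficients have polynomial bit length. Then process the spikes one at a time. For a spike from $h$ to $h'$, put $v^*=g_h(u)$ and proceed in three steps.

*Step 1: the copy $b'$ of $h'$.* This point determines the side of its link that faces $h'$. It thereby determines $v=g_{h'}(u')$ and the bisector $\ell$ of $v$ and $v^*$. We have
$$v=h+(\tfrac32,0)+O(\eta^2),\qquad v^*=h-(\tfrac12,0)+O(\eta^2).$$
So $v$ and $\ell$ are within $O(\eta^2)$ of the ideal apex and base line.

We require in addition that $\ell$ is not the bisector of two chosen points. The point $v$ is the mirror image of an already fixed point in the side facing $h'$, and it does not lie on the line of that side. Hence the map $b'\mapsto v\mapsto\ell$ is injective, and each pair of earlier points excludes at most one choice of $b'$. No pair involving $b'$ can have bisector $\ell$, because the mirror image of $b'$ is close to $h-(1,0)$, which is neither a vertex nor an edge midpoint of the honeycomb.

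*Step 2: the red point $p$ and its mirror image $b$ in $\ell$.* We let $p$ avoid the earlier points, the forbidden curves, and their mirror images in $\ell$. Two kinds of degeneracy involve both new points.

- An earlier point $q$ is collinear with $p$ and $b$ only if $p$ lies on the perpendicular to $\ell$ through $q$.
- Two earlier points $q,q'$ are cocircular with $p$ and $b$ only if $p$ lies on a circle through $q,q'$ centered on $\ell$. By Step 1, there is at most one such circle.

We avoid these curves too, as well as all circles about $v$ through earlier points.

*Step 3: the two lateral points.* Choose them on the circle about $v$ through $p$, by reflecting $p$ in lines of rational slope through $v$ that are within $O(\eta^2)$ of the ideal lateral sides. At each choice, this circle contains at most two chosen points, so it is not forbidden. Every forbidden curve thus meets it at most twice, and polynomially many candidate slopes suffice.

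The resulting triangle has its base on $\ell$ and its apex at $v$, which is (B). Every step preserves (A) and general position, and all coordinates have polynomial bit length. ∎
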